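\documentclass{article}
\usepackage{times}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{clm}[lem]{Claim}
\newtheorem{defn}[lem]{Definition}

\newcommand{\pr}{\mathrm{prec}}
\newcommand{\ramp}{\mathrm{ramp}}
\newcommand{\avg}{\mathrm{avg}}
\newcommand{\mx}{\mathrm{max}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eiid}{\mathbb{E}_{\mathrm{iid}}}
\newcommand{\Ind}[1]{\mathbb{I}[#1]}

\title{A Short Proof of Uniform Convergence for Precision at the Top}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Precision@k (prec@k) judges a ranking by its first $k$ items. Kar, Narasimhan and Jain introduced three surrogates for this measure, called ramp, avg and max. Their statistical guarantees rest on one theorem: prec@k and the three surrogates can be estimated from $b$ random points, uniformly over models, at the rate $O(\sqrt{\log(1/\delta)/b})$. Their proof treats the losses one at a time, loses logarithmic factors, and postpones the max surrogate.

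We give a short proof for all four losses. A deterministic lemma shows that two datasets have nearly equal losses whenever they have nearly equal proportions of positives and of negatives above every threshold. One application of the Vapnik--Chervonenkis inequality then gives the theorem, with no additional logarithms. We also show that a rounding term of order $1/n$ for a population of size $n$, which appears in the original proof but not in its statement, is unavoidable for the avg surrogate.
\end{abstract}

\section{Introduction}
When relevant items are rare, a ranking is often useful only to the extent that its first few positions are correct. Precision@k measures exactly this. It is not a sum of losses on individual points, since whether a point reaches the top depends on all the others. Its value on a mini-batch is therefore a biased estimate of its value on the population, and the same is true of its surrogates.

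Kar, Narasimhan and Jain \cite{KNJ15} control this error with a uniform convergence theorem for prec@k and their three surrogates (Theorem~12 in the arXiv version, whose numbering we follow). It is the main technical result of their paper, and their online-to-batch bounds and stochastic gradient guarantee are both deduced from it. The purpose of this note is to prove it more simply.

\subsection{Our Contributions}
The proof has a deterministic part and a probabilistic part, and only the first involves the losses.

\textbf{One formula for the three surrogates}: we write each surrogate as a maximum, over one parameter, of a combination of three integrals of threshold counts. The three cases differ in a single term, and that term has the same slope bounds in each case.

\textbf{One concentration event}: the formula shows that the surrogates are stable under small changes of the threshold counts, as is prec@k itself. These counts are ordinary empirical frequencies over a VC class. No concentration lemma for ranked lists, continuity estimate in the model, cover of the model space, or union bound over true positive rates is needed.

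\textbf{The full statement}: the argument includes the max surrogate, the endpoint at which $k$ is the number of positives, tied scores, and sampling with or without replacement.

\textbf{Paper Organization}: Section~\ref{sec:formulation} defines the losses, Section~\ref{sec:structure} states the deterministic results, and Section~\ref{sec:bounds} states the theorem. Appendices~\ref{app:structure} and~\ref{app:main} contain its entire proof. Appendices~\ref{app:example} and~\ref{app:free} prove two supplements that the main argument does not use.

\subsection{Related Work}
The only earlier proof of the theorem that we know is in \cite[Appendix~D]{KNJ15}, which builds on \cite{KNJ14}. It treats prec@k by a VC argument. For the ramp surrogate it proves a concentration lemma for the top of a ranked list and a Lipschitz bound in the model, and combines them through covering numbers. For the avg surrogate it adds two more lemmas and a union bound over true positive rates, with a constant that diverges as $k$ approaches the number of positives. The details for the max surrogate are deferred to a later version.

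We keep three ideas from that proof: the use of thresholded classifiers for prec@k, the absorption of the label into the score, and the grouping of candidate labelings by their number of true positives. The last also underlies \cite[Algorithm~4]{KNJ15} and goes back to Joachims \cite{J05}. Our treatment of prec@k itself is close to the original. The saving comes from showing that the event needed for prec@k already controls every surrogate. VC arguments for related ranking measures appear in \cite{CV07,NA16,VS20}.

Transferring concentration from distribution functions to Lipschitz functionals of them is a familiar method for risk measures; see Prashanth and Bhat \cite{PB19} and, uniformly over models, Leqi et al.\ \cite{LHLA22}. The integral \eqref{eq:T} below is, up to normalization, the standard distortion formula for conditional value-at-risk. Those works do not treat the present surrogates, which couple two ranked lists through a maximum over a data-dependent grid. Lemma~\ref{lem:stable} supplies the stability estimate that the method requires. Our dimension-free supplement uses the variational formula of Rockafellar and Uryasev \cite{RU00} together with Rademacher contraction, following Lee, Park and Shin \cite{LPS20}.

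\section{Problem Formulation and Notation}
\label{sec:formulation}
The population consists of points $(\x_i,y_i)$, $i\in[n]$, with $y_i\in\{0,1\}$. Let $Y_y=\{i:y_i=y\}$, and let $p=|Y_1|/n>0$ be the fraction of positives. A model $\w\in\W$ assigns the scores $s_i=\w^\top\x_i$. We assume $|s_i|\le R$ for all $\w$ and $i$, and put $B=2R+1$; the proofs in \cite{KNJ15} take $R=1$. Let the integer $d\ge1$ bound the VC dimension of the \emph{threshold sets} $\{i:\w^\top\x_i>t\}$, where $\w\in\W$ and $t\in\mathbb R$. The number of features plus one is always such a bound.

A \emph{dataset} $Z$ is a finite list of population indices, possibly with repetitions. Both the population $\ZZ=(1,\ldots,n)$ and any sample from it are datasets. A model ranks a dataset by decreasing score, with ties broken by population index. A \emph{prefix} is a set $A\subseteq[n]$ that forms an initial segment, possibly empty, of the ranked population.

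Fix $\kappa\in(0,1]$. For a dataset with label vector $\y$, having $n_+\ge1$ positives and $n_-$ negatives, let $k=\lceil\kappa n_+\rceil$. The prec@k loss $L^\pr$ is the number of negatives among its top $k$ entries. For a binary labeling $\hat\y$ of the entries, let $\Delta(\y,\hat\y)$ count its false positives and $K(\y,\hat\y)$ its true positives. The surrogates of \cite{KNJ15} are
\begin{align*}
L^\ramp&=\max_{\|\hat\y\|_1=k}\Big\{\Delta(\y,\hat\y)+\sum_i\hat y_is_i-\max_{\tilde\y\preceq\y,\ \|\tilde\y\|_1=k}\ \sum_i\tilde y_is_i\Big\},\\
L^\avg&=\max_{\|\hat\y\|_1=k}\Big\{\Delta(\y,\hat\y)+\sum_i(\hat y_i-y_i)s_i+\frac{n_+-k}{n_+-K(\y,\hat\y)}\sum_i(1-\hat y_i)y_is_i\Big\},\\
L^\mx&=\max_{\|\hat\y\|_1=k}\Big\{\Delta(\y,\hat\y)+\sum_i(\hat y_i-y_i)s_i+\max_{\tilde\y\preceq(1-\hat\y)\cdot\y,\ \|\tilde\y\|_1=n_+-k}\ \sum_i\tilde y_is_i\Big\}.
\end{align*}
Sums run over the entries of the dataset, $\preceq$ is the coordinatewise order on binary vectors, and the last term of $L^\avg$ is zero if there are no false negatives. For each of the four losses $L$, the normalized loss is
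\[
\ell(\w;Z)=\frac{L}{\kappa n_+}.
\]
We set $\ell(\w;Z)=0$ if $Z$ has no positives.

The analysis in \cite{KNJ15} treats $\kappa n_+$ as an integer and supposes that some threshold selects exactly $k$ points. Whenever this is so, our rounding and tie-breaking conventions have no effect. Some tie-breaking convention is necessary, since at $\w=\mathbf 0$ one could otherwise rank positives first in the population and last in the sample.

\section{A Common Structure for prec@k and its Surrogates}
\label{sec:structure}
Nothing in this section is random, and the model $\w$ is fixed. Proofs are in Appendix~\ref{app:structure}. Given a dataset with $n_+\ge1$, let $\#(A)$ be the number of its entries that lie in $A\subseteq[n]$, and define
\[
\nu(A)=\min\Big\{1,\frac{\#(A)}{n_+}\Big\},\qquad \rho=\frac{k}{n_+}\in(0,1].
\]
We will express every loss through the values $\nu(A\cap Y_y)$ on prefixes $A$.

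\subsection{The prec@k Loss}
A prefix that is too short undercounts the negatives at the top, and one that is too long overcounts the positives. This gives a formula with no data-dependent threshold.

\begin{clm}\label{clm:prec}
We have $\displaystyle L^\pr/n_+=\max_{A\ \mathrm{prefix}}\min\{\nu(A\cap Y_0),\ \rho-\nu(A\cap Y_1)\}$.
\end{clm}

\subsection{The Ramp, Avg and Max Surrogates}
Shift the scores to $u_i=s_i+R+1-y_i\in[0,B]$. For $y\in\{0,1\}$ and $a\in[0,1]$, let
\begin{equation}\label{eq:T}
T_y(a)=\int_0^B\min\big\{a,\ \nu(\{i\in Y_y:u_i>t\})\big\}\,dt .
\end{equation}
This function vanishes at $0$, is linear between consecutive multiples of $1/n_+$, and has slopes in $[0,B]$. For an integer $0\le j\le n_+$, the quantity $n_+T_y(j/n_+)$ is the sum of the $j$ largest shifted scores with label $y$, or of all of them if there are fewer than $j$. Indeed, $n_+$ times the integrand counts how many of those scores exceed $t$.

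On the triangle $0\le\beta\le r\le1$, define
\begin{equation}\label{eq:F}
F(\beta,r)=T_0(r-\beta)-D(\beta,r),\qquad
D(\beta,r)=\begin{cases}
T_1(r)-T_1(\beta)&\text{for ramp},\\[2pt]
\frac{r-\beta}{1-\beta}\,\big(T_1(1)-T_1(\beta)\big)&\text{for avg},\\[2pt]
T_1(1)-T_1(1-r+\beta)&\text{for max},
\end{cases}
\end{equation}
with $D(1,1)=0$. The parameter $\beta$ plays the role of the true positive rate of $\hat\y$.

\begin{clm}\label{clm:surr}
For each surrogate $L$, the function $F$ is $B$-Lipschitz with respect to $\|\cdot\|_1$, and
\[
L/n_+=\max_{j\in\{0,\ldots,k\}}F(j/n_+,\rho).
\]
\end{clm}

Since $F(\rho,\rho)=0$, $D\ge0$ and $T_0\le B$, every surrogate satisfies $0\le L/n_+\le B$. So does prec@k.

\subsection{Stability}
We can now compare two datasets of any sizes. Primes mark the quantities that belong to the second.

\begin{lem}\label{lem:stable}
Let $Z$ and $Z'$ each have at least $1/\eta>0$ positives. Suppose that $|\nu(A\cap Y_y)-\nu'(A\cap Y_y)|\le\gamma$ for every prefix $A$ and both labels $y$. Then each of the four losses satisfies
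\[
\big|L/n_+-L'/n_+'\big|\le B(3\gamma+2\eta).
\]
For the surrogates, the hypothesis on $\nu$ may be replaced by $\|T_y-T_y'\|_\infty\le B\gamma$ for both labels.
\end{lem}

\section{Generalization Bounds}
\label{sec:bounds}
Let $\hat Z$ be a sample of size $b$, drawn uniformly from the population either i.i.d.\ or without replacement.

\begin{defn}[\cite{KNJ14,KNJ15}]
A loss $\ell$ converges uniformly at the rate $\alpha(b,\delta)$ if, with probability at least $1-\delta$,
\[
\sup_{\w\in\W}\big|\ell(\w;\ZZ)-\ell(\w;\hat Z)\big|\le\alpha(b,\delta).
\]
\end{defn}

The main theorem is proved in Appendix~\ref{app:main}.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that, for all $\kappa\in(0,1]$, $b\ge1$ and $\delta\in(0,1)$, the losses $\ell^\pr$, $\ell^\ramp$, $\ell^\avg$ and $\ell^\mx$ converge uniformly at the rate
\[
\alpha(b,\delta)=\frac{CB}{\kappa p}\left(\sqrt{\frac{d+\log(1/\delta)}{b}}+\frac1n\right).
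\]
The term $1/n$ can be omitted for all four losses if $b\le n^2$. If $\kappa pn$ is an integer, it can be omitted for $\ell^\pr$, $\ell^\ramp$ and $\ell^\mx$ for every $b$.
\end{thm}

As in \cite{KNJ15}, regard $\kappa,p,R,d$ as constants and take $\kappa pn$ to be an integer. For $\delta\le1/2$ we obtain the rate $O(\sqrt{\log(1/\delta)/b})$ stated there, in every case but one: the avg surrogate with more than $n^2$ i.i.d.\ draws from $n$ points. The original proof does not cover that case either, since it either assumes that the sample size divides $n$ or accepts an additional error $O(1/n)$. In fact the rate cannot hold for unrestricted $b$, as we show in Appendix~\ref{app:example}.

\begin{clm}\label{clm:example}
For $\kappa=1/2$, there are a population of three points and a model $\w$ such that $\ell^\avg(\w;\ZZ)=0$, while $\liminf_{b\to\infty}\ell^\avg(\w;\hat Z)\ge1/6$ almost surely under i.i.d.\ sampling.
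\end{clm}

The bound for prec@k in \cite{KNJ15} depends on the VC dimension, as ours does. For the surrogates, the dependence on $\W$ is left implicit there. Under a norm bound, Lemma~\ref{lem:stable} also gives a rate that is free of the dimension; see Appendix~\ref{app:free}.

\begin{thm}\label{thm:free}
If $\|\w\|_2\|\x_i\|_2\le R$ for all $\w\in\W$ and $i\in[n]$, then Theorem~\ref{thm:main} holds for the three surrogates with $d$ replaced by $1$.
\end{thm}

\appendix

\section{Proofs from Section~\ref{sec:structure}}
\label{app:structure}

\subsection{Proof of Claim~\ref{clm:prec}}
Let $m=L^\pr$. The entries lying in a prefix $A$ form an initial segment of the ranked dataset. If there are at most $k$ of them, they include at most $m$ negatives. Otherwise they include at least $k-m$ positives. Hence
\[
\min\{\#(A\cap Y_0),\ k-\#(A\cap Y_1)\}\le m .
\]
Equality holds for the shortest prefix that contains the $m$ negatives in the top $k$, because all positive entries in that prefix are in the top $k$. Now divide by $n_+$. The truncation in $\nu$ has no effect, since $\#(A\cap Y_1)\le n_+$ and $\rho\le1$. \qed

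\subsection{Proof of Claim~\ref{clm:surr}}
\textbf{The Lipschitz bound.} Both $T_0(r-\beta)$ and $D(\beta,r)$ have slopes in $[0,B]$ as functions of $r$, and in $[-B,0]$ as functions of $\beta$. This is immediate from the slopes of $T_y$, except for the avg case of $D$. In that case $D=(r-\beta)h$, where $h=\frac{T_1(1)-T_1(\beta)}{1-\beta}\in[0,B]$. So $D$ is continuous at $(1,1)$, and away from the breakpoints of $T_1$,
\[
\frac{\partial D}{\partial r}=h,\qquad
-\frac{\partial D}{\partial\beta}=\frac{1-r}{1-\beta}\,h+\frac{r-\beta}{1-\beta}\,\frac{dT_1}{d\beta}.
\]
The last expression is a convex combination of two numbers in $[0,B]$, as required. Thus $F$ has slopes in $[-B,B]$ in each variable. Two points of the triangle with $\beta\le\beta'$ are joined inside it by the path $(\beta,r)\to(\beta,r')\to(\beta',r')$, which gives the Lipschitz bound.

\textbf{The formula.} Consider a labeling $\hat\y$ with $j$ true positives and $k-j$ false positives. Its objective value in the definition of $L$ is the sum of $u$ over the false positives, minus the following quantity:
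\begin{itemize}
\item for ramp, the sum of $u$ over the $k$ highest positives, less its sum over the true positives;
\item for avg, $\frac{k-j}{n_+-j}$ times the sum of $u$ over the false negatives (zero if there are none);
\item for max, the sum of $u$ over the $k-j$ lowest false negatives.
\end{itemize}
Here the shift by $R$ cancels because each subtracted quantity has total weight $k-j$, and the extra $1$ on each false positive accounts for $\Delta(\y,\hat\y)$. In all three cases, the best labeling for a given $j$ selects the $j$ highest positives and the $k-j$ highest negatives. Its value is $n_+F(j/n_+,\rho)$.

If $j<k-n_-$, no such labeling exists. Including these $j$ does not change the maximum, because raising $j$ to $k-n_-$ leaves the $T_0$ term unchanged and does not increase $D$. \qed

\subsection{Proof of Lemma~\ref{lem:stable}}
Both $\rho$ and $\rho'$ lie in $[\kappa,\kappa+\eta]$, so $|\rho-\rho'|\le\eta$. For prec@k, Claim~\ref{clm:prec} bounds the difference by $\gamma+\eta$, which suffices.

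Each set $\{i\in Y_y:u_i>t\}$ is a prefix intersected with $Y_y$, so \eqref{eq:T} gives $\|T_y-T_y'\|_\infty\le B\gamma$. Formula \eqref{eq:F} combines three values of these functions with coefficients in $[-1,1]$, so $\|F-F'\|_\infty\le3B\gamma$. Let $\beta=j/n_+$ attain the maximum in Claim~\ref{clm:surr} for $Z$. Then $\beta'=\min\{\rho',\lfloor\beta n_+'\rfloor/n_+'\}$ is a candidate in the maximum for $Z'$, and $|\beta-\beta'|\le\eta$ because $\rho'\ge\rho-\eta\ge\beta-\eta$. Therefore
\[
L/n_+=F(\beta,\rho)\le F(\beta',\rho')+2B\eta\le F'(\beta',\rho')+B(3\gamma+2\eta)\le L'/n_+'+B(3\gamma+2\eta).
\]
Exchanging the two datasets completes the proof. \qed

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}
Let $\mu$ be the uniform distribution on $[n]$ and $\hat\mu$ the empirical distribution of $\hat Z$. We use the following classical result about ordinary averages.

\begin{lem}[VC inequality]\label{lem:vc}
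Let $\F$ be a class of functions from $[n]$ to $[0,1]$, and let $S=\sup_{f\in\F}|\hat\mu f-\mu f|$. Under either sampling scheme, with probability at least $1-\delta$,
\[
S\le\Eiid S+\sqrt{\log(1/\delta)/(2b)}.
\]
If $\F$ consists of the indicators of a class of sets with VC dimension at most $V\ge1$, then $\Eiid S\le c\sqrt{V/b}$ for an absolute constant $c$.
\end{lem}

The expectation bound is in \cite[Example~5.24]{W19}. The tail bound is Markov's inequality applied to
\[
\E e^{\lambda S}\le\Eiid e^{\lambda S}\le\exp\big(\lambda\Eiid S+\lambda^2/(8b)\big),\qquad\lambda>0.
\]
The first inequality is Hoeffding's comparison \cite{H63,GN10}, stated for suprema in \cite[Lemma~2.1]{P23}. The second is the bounded differences estimate \cite[Section~6.1]{BLM13}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{The event.} Let $\A$ consist of the sets $A\cap Y_y$, where $y\in\{0,1\}$ and $A$ is a prefix for some $\w\in\W$. Every prefix has the form
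\[
\{i:s_i>t\}\cup\big(\{i:s_i\ge t\}\cap\{1,\ldots,m\}\big),
\]
and $\{i:s_i\ge t\}$ is a threshold set because the population is finite. By Sauer's lemma, $\A$ cuts out at most $2(q+1)(eq/d)^{2d}$ subsets of any $q\ge d$ points. This is less than $2^q$ for $q=20d$, so $\A$ has VC dimension below $20d$. By Lemma~\ref{lem:vc}, with probability at least $1-\delta$,
\[
\max_{E\in\A}|\mu(E)-\hat\mu(E)|\le\varepsilon:=C_0\sqrt{\frac{d+\log(1/\delta)}b},
\]
where $C_0\ge1$ is absolute. Assume this event. Note that $\varepsilon\ge1/b$, and that $\hat p=\hat\mu(Y_1)$ satisfies $|p-\hat p|\le\varepsilon$.

\textbf{The comparison.} If $\varepsilon>p/2$ there is nothing to prove, since all normalized losses lie in $[0,B/\kappa]$. Otherwise $\hat p\ge p/2$. For $E\in\A$, put $v=\min\{\mu(E),p\}$ and $\hat v=\min\{\hat\mu(E),\hat p\}$. Then $|v-\hat v|\le\varepsilon$, so the functions $\nu$ and $\hat\nu$ of the population and the sample satisfy
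\[
|\nu(E)-\hat\nu(E)|=\Big|\frac vp-\frac{\hat v}{\hat p}\Big|\le\frac{|v-\hat v|}p+\frac{\hat v}{\hat p}\cdot\frac{|\hat p-p|}p\le\frac{2\varepsilon}p .
\]
The two datasets have $pn$ and $\hat pb\ge p/(2\varepsilon)$ positives. Lemma~\ref{lem:stable}, with $\gamma=2\varepsilon/p$ and $\eta=(2\varepsilon+1/n)/p$, gives
\[
\big|\ell(\w;\ZZ)-\ell(\w;\hat Z)\big|\le\frac B{\kappa p}\Big(10\varepsilon+\frac2n\Big)
\]
for every $\w\in\W$ and all four losses.

\textbf{Omitting $1/n$.} If $b\le n^2$, then $1/n\le\varepsilon$. If $\kappa pn$ is an integer, repeat each entry of $\ZZ$ exactly $b$ times. This preserves $\nu$, $\rho=\kappa$ and $F$. It preserves $\ell^\pr$ by Claim~\ref{clm:prec}. It also preserves $\ell^\ramp$ and $\ell^\mx$ by Claim~\ref{clm:surr}: for these, $F(\cdot,\kappa)$ is linear between consecutive multiples of $1/(pn)$, so a finer grid has the same maximum. Comparing the sample with the repeated list replaces $1/n$ by $1/(nb)\le\varepsilon$.
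\end{proof}

\section{Proof of Claim~\ref{clm:example}}
\label{app:example}
Take positives at $1$ and $-1$ on the real line, a negative at $-1$, and $\w=R=1$. The shifted scores are $2$, $0$ and $1$, so $T_1(a)=2\min\{a,\frac12\}$ and $T_0(a)=\min\{a,\frac12\}$. For the avg surrogate,
\[
F(\beta,\tfrac12)=\frac{\beta(\frac12-\beta)}{1-\beta}.
\]
This vanishes on the population grid $\{0,\frac12\}$, so $\ell^\avg(\w;\ZZ)=0$. As $b\to\infty$, almost surely $\hat\nu\to\nu$ and the number of sampled positives tends to infinity. Thus $\hat F\to F$ uniformly, $\hat\rho\to\frac12$, and the mesh of the sample grid tends to zero. Claim~\ref{clm:surr} gives $\liminf\ell^\avg(\w;\hat Z)\ge2F(\frac14,\frac12)=\frac16$. \qed

\section{Proof of Theorem~\ref{thm:free}}
\label{app:free}
For $t\in[0,B]$, let $f_{\w,t,y}(i)=\Ind{y_i=y}(u_i-t)_+\in[0,B]$. If $g$ is nonincreasing on $[0,B]$, then
\[
\int_0^B\min\{\theta,g(z)\}\,dz=\min_{t\in[0,B]}\Big\{\theta t+\int_t^Bg(z)\,dz\Big\},
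\]
the minimum being attained where $g$ crosses $\theta$, or at an endpoint if it does not. Applying this to \eqref{eq:T} gives the formula of \cite{RU00}:
\begin{equation}\label{eq:RU}
p\,T_y(a)=\min_{t\in[0,B]}\{apt+\mu f_{\w,t,y}\}.
\end{equation}
The same formula holds for the sample, with $\hat p$, $\hat T_y$ and $\hat\mu$.

Fix $y$. Let $i_1,\ldots,i_b$ be i.i.d.\ uniform indices and $\sigma_1,\ldots,\sigma_b$ independent uniform signs. Symmetrization costs a factor $2$. By the contraction principle \cite[Theorem~4.12]{LT91}, removing the $1$-Lipschitz map $(\cdot)_+$, which fixes $0$, costs another factor $2$. On $Y_y$ we have $u_i-t=\w^\top\x_i+\tau$ with $|\tau|\le R+1$. Hence
\[
\Eiid\sup_{\w,t}|(\hat\mu-\mu)f_{\w,t,y}|
\le\frac4b\,\E\sup_{\w\in\W,\ |\tau|\le R+1}\Big|\sum_{l=1}^b\sigma_l\Ind{y_{i_l}=y}(\w^\top\x_{i_l}+\tau)\Big|
\le\frac{4B}{\sqrt b},
\]
where the last step uses the Cauchy--Schwarz inequality and the orthogonality of the signs.

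The class consisting of all $f_{\w,t,y}/B$ and the indicator of $Y_1$ therefore has $\Eiid S\le9/\sqrt b$. By Lemma~\ref{lem:vc}, with probability at least $1-\delta$ we have $S\le\varepsilon:=10\sqrt{(1+\log(1/\delta))/b}$. As before, we may assume $\varepsilon\le p/2$. Then \eqref{eq:RU} gives $\|pT_y-\hat p\hat T_y\|_\infty\le2B\varepsilon$. Since $|p-\hat p|\le\varepsilon$ and $0\le\hat T_y\le B$, it follows that $\|T_y-\hat T_y\|_\infty\le3B\varepsilon/p$ for every $\w\in\W$.

The last assertion of Lemma~\ref{lem:stable}, with $\gamma=3\varepsilon/p$ and $\eta=(2\varepsilon+1/n)/p$, now bounds the error of each surrogate by $\frac B{\kappa p}(13\varepsilon+2/n)$. The term $1/n$ is omitted in the same cases, and for the same reasons, as in Appendix~\ref{app:main}. \qed

\end{document}
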